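\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The exact price of anarchy of deferred acceptance\\ with short lists and common values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much welfare can be lost in deferred acceptance when each doctor strategically chooses $K$ hospitals to list. We assume that doctors know and agree on the value of every hospital, and we measure the total value that they receive. Over all finite markets, all distributions of hospital rankings and all private information of the doctors, the price of anarchy is exactly $1+1/Q(K)$, where $Q$ is Ramanujan's function from the birthday problem. This equals $2,\ 5/3,\ 26/17,\dots$, and is $1+(1+o(1))\sqrt{2/(\pi K)}$. No stable mechanism does better. In the large market model of Beyhaghi, Saban and Tardos, where hospitals rank the doctors of a tier independently, the worst case over all numbers, sizes and values of tiers improves to $1+(1+o(1))(\ln K)/K$. We also extend the guarantees to measures of welfare that count both sides of the market.
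\end{abstract}

\section{Introduction}
Many clearinghouses for residency positions and school seats run the deferred acceptance algorithm of Gale and Shapley \cite{GS}, and in many of them an applicant lists only a few of the available positions. With complete lists, applicants can do no better than to report their preferences \cite{DF,Roth}. With short lists they must decide which positions deserve a slot, and the right decision depends on what everybody else does.

These decisions can be wasteful. Think of a student who gives one of his slots to a famous school. If he gets in, he most likely displaces another student, and the total value of the filled seats does not change. Meanwhile, a seat at the school that he left off his list may stay empty. A designer might respond by allowing longer lists, but students may spend the new slots on further long shots. How long must the lists be before selfish choices stop mattering?

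Beyhaghi, Saban and Tardos \cite{BST} studied the cost of such ``reach'' applications. They consider a large market with two tiers of doctors and two tiers of hospitals of corresponding sizes, where the tiers differ in value by a factor of at least $e/(e-1)$. They prove that the equilibrium achieves half of the optimal welfare. This guarantee is the same for every list length, although the losses in their simulations are far smaller. They ask about more tiers, richer preferences and tight bounds. Our goal is to find the tight bound as a function of the list length, with no restriction on the tiers.

\paragraph{Our Results.}
We keep one assumption of \cite{BST}: each hospital has a known value that is the same for all doctors, so that individual tastes only break ties. The values are arbitrary, as are the numbers of doctors and hospitals. Hospitals report their rankings truthfully. Unless we say otherwise, welfare is the total value received by the doctors.

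\paragraph{The exact price of anarchy.}
Let
\[
Q(K)=1+\frac{K-1}{K}+\frac{(K-1)(K-2)}{K^2}+\dots+\frac{(K-1)!}{K^{K-1}}.
\]
This is Ramanujan's $Q$-function, and $Q(K)\sim\sqrt{\pi K/2}$ \cite{FGKP}. Our main result, Theorem~\ref{thm:main}, is that the price of anarchy with lists of length $K$ is exactly $1+1/Q(K)$. The upper bound holds in every finite market and every Bayes-Nash equilibrium, however the rankings of the hospitals and the information of the doctors are correlated. For example, $12$ slots guarantee $80\%$ of the optimum in a market of any size. The lower bound uses correlated information, and applies to every stable mechanism.

\paragraph{Welfare of both sides.}
Suppose that doctors have qualities and that hospitals prefer higher quality. If a match is worth the product of the doctor's quality and the hospital's value, the price of anarchy is again exactly $1+1/Q(K)$. If it is worth their sum, as in \cite{BST}, and corresponding tiers have equal sizes, then every equilibrium achieves a $1-1.11/\sqrt K$ fraction of the optimum, for any number of tiers. Here the order $1/\sqrt K$ is tight, but we do not determine the constant (Theorem~\ref{thm:both}).

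\paragraph{Sensitivity to the hospitals' rankings.}
A loss of order $1/\sqrt K$ can occur even when doctors have no private information, if many hospitals share one ranking (Proposition~\ref{prop:shared}). Independent rankings lead to a different rate. Our second main result, Theorem~\ref{thm:indep}, concerns the large market approximation used in \cite{BST}, with arbitrarily many tiers of arbitrary sizes. There the price of anarchy is $1+(1+o(1))(\ln K)/K$. In the examples that attain it, all but $O(\ln^2K)$ of each doctor's applications are reaches.

\paragraph{Related Literature.}
The closest work is \cite{BST}. Immorlica and Mahdian \cite{IM}, Arnosti \cite{Arnosti}, and Faenza and Vuorinen \cite{FV} study markets in which short lists are drawn at random. Beyhaghi and Tardos \cite{BT} study how limits on applications and interviews affect the size of the matching. On the strategic side, Haeringer and Klijn \cite{HK} analyze equilibria under complete information, and Gimbert, Mathieu and Mauras \cite{GMM} study existence and computation under incomplete information. Agarwal and Cole \cite{AC} construct approximate equilibria with short lists in random utility models. A single applicant facing independent admissions solves the portfolio problem of Chade and Smith \cite{CS}.

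Ahmadian, Cohen and Roghani \cite{ACR} show that, with independent arrivals, menus of size $K$ preserve all but an $O(1/\sqrt K)$ fraction of a maximum matching. They allow arbitrary compatibilities, but their menus are chosen by a designer and incentives play no role.

For $K=1$ our game is a valid utility game, and the bound of $2$ is familiar from Vetta \cite{Vetta}; see also Kleinberg and Oren \cite{KO}. Summing deviation inequalities is the standard route to such bounds \cite{Roughgarden}, and deviations that depend on a player's own equilibrium action appear in Syrgkanis and Tardos \cite{ST}. Taking the worst case over all information structures follows Bergemann and Morris \cite{BM}. To our knowledge, the exact value was not known for any $K\ge2$.

\section{Model}\label{sec:model}
There are $n$ doctors and finitely many hospitals, each with one position. Hospital $h$ has value $w_h>0$ to every doctor, and being unmatched has value $0$. Nature draws a strict ranking of all doctors for each hospital, and a private signal for each doctor, from an arbitrary joint distribution. A signal may describe tastes among equally valuable hospitals, impressions from interviews, or advice.

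After seeing his signal, each doctor submits an ordered list of at most $K$ hospitals, possibly at random. Doctor-proposing deferred acceptance is then run: unmatched doctors propose down their lists, and each hospital holds the best proposal that it has received. An \emph{equilibrium} is a Bayes-Nash equilibrium of this game. Since signals are arbitrary, correlated equilibria are included.

Let $Y_d$ be the value that doctor $d$ receives. The welfare is $W=\E\sum_dY_d$. The optimum $\OPT$ is the sum of the $n$ largest hospital values, or of all of them if there are fewer than $n$. It is achieved by truthful complete lists, and also by a planner who dictates lists of length one. The \emph{price of anarchy} is the supremum of $\OPT/W$ over all markets and equilibria.

\paragraph{Equilibrium analysis.}
We use two classical facts about deferred acceptance. Its outcome does not depend on the order of the proposals \cite{GS,DF}. Also, a doctor whose true preferences are given by a list cannot get a better outcome by submitting another list \cite{DF,Roth}.

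Fix the rankings and the lists of all doctors other than $d$. Call a hospital \emph{available} to $d$ if he gets it when he lists it alone. The following consequences are standard.

\begin{lemma}\label{lem:menu}
Whatever list $d$ submits, he gets the first available hospital on it, and is unmatched if there is none. Every hospital that ends up vacant is available to $d$.
\end{lemma}
\begin{proof}
If a list $L$ gives $d$ the hospital $h$, then $h$ is available. Otherwise a doctor who wants only $h$ would gain by submitting $L$. If an available $h'$ on $L$ were better according to $L$ than the outcome of $L$, then a doctor with preferences $L$ would gain by listing only $h'$.

For the second claim, let $d$ start proposing only after the algorithm has finished with the other doctors. A hospital that is vacant at the end is also vacant when $d$ starts. If he lists only that hospital, it accepts him and the algorithm stops.
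\end{proof}

\section{Equilibrium Efficiency}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $K\ge1$, the price of anarchy in the model of Section~\ref{sec:model} is exactly $1+1/Q(K)$. The lower bound holds with equally many doctors and hospitals, all of the same value, and for every mechanism that returns a matching that is stable for the submitted lists.
\end{theorem}

We prove the two directions as separate lemmas. Both concern a random variable $f\in[0,1]$ whose moments $\mu_k=\E f^k$ satisfy
\begin{equation}\label{eq:moments}
\mu_k-\Big(1-\frac kK\Big)\mu_{k+1}\ \ge\ 1-\mu_1\qquad(k=1,\dots,K).
\end{equation}
Informally, $f$ is the fraction of positions that are filled. The right side is the chance that a doctor is unmatched. The left side is that chance after he replaces $k$ of his applications by random ones.

\begin{lemma}\label{lem:upper}
Every equilibrium satisfies $\OPT\le(1+1/Q(K))\,W$.
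\end{lemma}
\begin{proof}
Let $T$ be a set of $n$ most valuable hospitals. If there are fewer than $n$ hospitals, pad $T$ with blanks. Also pad every list with blanks to length $K$. For $t\ge0$, let $M_t$ be the number of hospitals in $T$ of value greater than $t$, and let $F_t$ be the random number of doctors with $Y_d>t$. Then $F_t\le M_t\le n$, and
\[
\OPT=\int_0^\infty M_t\,dt,\qquad W=\E\int_0^\infty F_t\,dt .
\]

Fix $k\in\{1,\dots,K\}$ and put $\beta=1-k/K$. Consider the following deviation. Doctor $d$ draws his equilibrium list and picks $k$ of its slots uniformly at random. He overwrites them with independent uniform elements of $T$, removes blanks and repetitions, and sorts the list by decreasing value. Let $Y'_d$ be his value when he alone deviates.

Condition on the rankings and on all the equilibrium lists. Fix $t$ with $M_t>0$, and write $M=M_t$, $F=F_t$ and $V=M-F$. At least $V$ hospitals in $T$ have value greater than $t$ and are vacant. By Lemma~\ref{lem:menu}, we have $Y'_d>t$ if one of them is drawn. We also have $Y'_d>t$ if $Y_d>t$ and the slot holding the match of $d$ is kept, which has probability $\beta$. The choice of slots is independent of the draws, so
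\[
\sum_d\Pr[Y'_d>t]\ \ge\ n-(n-\beta F)\Big(1-\frac Vn\Big)^k
=\beta F+V\Big(1-\frac{\beta F}{n}\Big)\sum_{r=0}^{k-1}\Big(1-\frac Vn\Big)^r .
\]
The last expression is nondecreasing in $n$ for $n\ge M$. Replacing $n$ by $M$, and writing $f=F/M$, we get
\begin{equation}\label{eq:level}
\sum_d\Pr[Y'_d>t]\ \ge\ M\,(1-f^k+\beta f^{k+1}).
\end{equation}

Now draw $t$ with density $M_t/\OPT$, independently of the play, and view $f=F_t/M_t$ as a random variable. Its first moment is $\mu_1=W/\OPT$. In equilibrium $W\ge\E\sum_dY'_d$. Integrating \eqref{eq:level} and taking expectations gives $\mu_1\ge1-\mu_k+\beta\mu_{k+1}$, which is \eqref{eq:moments}.

Let $a_k=\prod_{r=1}^{k-1}(1-r/K)$. Then $a_1=1$, $a_{K+1}=0$ and $\sum_{k=1}^Ka_k=Q(K)$. Multiplied by $a_k$, inequality \eqref{eq:moments} reads
\[
a_k\mu_k-a_{k+1}\mu_{k+1}\ge a_k(1-\mu_1).
\]
The sum over $k$ telescopes to $\mu_1\ge Q(K)(1-\mu_1)$, as required.
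\end{proof}

For this bound to be tight, all $K$ inequalities must hold with equality for one distribution, and that distribution must arise in an equilibrium. We show that both can be arranged in the limit.

\begin{lemma}\label{lem:lower}
Under any stable mechanism, there are markets with $n$ doctors and $n$ hospitals of value $1$ that have equilibria with $W/\OPT$ arbitrarily close to $Q(K)/(1+Q(K))$.
\end{lemma}
\begin{proof}
\emph{The distribution.} Let $I_r=\int_0^\infty(1+s/K)^re^{-s}\,ds$. Integration by parts gives $I_r=1+(r/K)I_{r-1}$, so $I_0=1$ and $I_K=1+Q(K)$. Draw $s>0$ with density $(1+s/K)^Ke^{-s}/I_K$, and set $f=1/(1+s/K)$. Then $\mu_k=I_{K-k}/I_K$, and hence
\[
\mu_k-\Big(1-\frac kK\Big)\mu_{k+1}=\frac1{I_K}\qquad(k=0,1,\dots,K).
\]
The case $k=0$ says that $1-\mu_1=1/(1+Q(K))$. The other cases then say that \eqref{eq:moments} holds with equality.

Modify the distribution by setting $f=1$ with a small probability $\xi>0$. The inequalities \eqref{eq:moments} are linear in the distribution, and for $f\equiv1$ the $k$th has slack $k/K$. So each now has slack at least $\xi/K$. Choose $n\ge K+K^2/\xi$.

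\emph{The market.} Nature draws $f$, and secretly labels the doctors $d_1,\dots,d_n$ and the hospitals $h_1,\dots,h_n$ by independent uniform permutations. Hospital $h_r$ ranks $d_r$ first and the other doctors in random order. Given $f$, each index $r>K$ is independently \emph{live} with probability $f$. The signal of $d_r$ is a list of $K$ hospitals, shown without their labels:
\begin{itemize}
\item If $r\le K$, it is $(h_1,\dots,h_K)$ with $h_r$ moved to the front.
\item If $r>K$ is live, it is $(h_1,\dots,h_K)$ with one uniformly random slot overwritten by $h_r$.
\item If $r>K$ is not live, it is $(h_1,\dots,h_K)$.
\end{itemize}
Suppose that all doctors submit their signals. In a stable matching $d_r$ gets $h_r$ for $r\le K$, as they are mutual first choices. It follows that $d_r$ gets $h_r$ for every live $r$, and that the other doctors are unmatched. So $W=K+(n-K)\mu_1$ and $\OPT=n$. Their ratio tends to $Q(K)/(1+Q(K))$ as $\xi\to0$.

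\emph{The incentives.} Since the hospital labels are uniform, a doctor's signal is a uniform ordered $K$-tuple. It is independent of $f$, his own index, the set of live indices and the overwritten slots. Given all of these and the signal, the remaining labels are assigned uniformly to the other $n-K$ hospitals.

Fix a doctor and his signal. Consider a list that omits exactly $k$ hospitals of the signal, and so contains at most $k$ new ones. If his index $r$ is at most $K$, he already gets value $1$. So condition on $r>K$. Following the signal leaves him unmatched with probability $1-\mu_1$.

Whatever he submits, stability still matches $h_j$ to $d_j$ for every $j\le K$ and every live $j\ne r$. The only hospital in his signal that he can get is therefore $h_r$, so there is no gain when $k=0$. Let $k\ge1$ and condition on $f$. With probability $1-(1-k/K)f$, hospital $h_r$ is not among those that he keeps. Whether or not this happens, $h_r$ is among the new hospitals with probability at most $K/(n-K)$. If it is not among them, then with probability at least $f^k$ each new hospital has an index that is live or at most $K$. So he is unmatched with probability at least
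\[
\mu_k-\Big(1-\frac kK\Big)\mu_{k+1}-\frac K{n-K}\ \ge\ 1-\mu_1+\frac\xi K-\frac K{n-K}\ \ge\ 1-\mu_1 .
\]
Thus submitting the signal is an equilibrium.
\end{proof}

Lemmas~\ref{lem:upper} and \ref{lem:lower} prove Theorem~\ref{thm:main}.

\paragraph{Remark.}
The upper bound also holds when hospitals have several positions. Take $T$ to be the $n$ most valuable positions, and note that a hospital with a vacant position is available.

It also tolerates some disagreement about values. Suppose that each doctor has a private value in $[w_h,(1+\gamma)w_h]$ for each $h$. With the moments still defined from the $w_h$, the same deviations give $(1+\gamma)\mu_1\ge1-\mu_k+\beta\mu_{k+1}$. The telescoping sum gives $1/\mu_1\le1+\gamma+1/Q(K)$. So the price of anarchy in the private values is at most $(1+\gamma)(1+\gamma+1/Q(K))$.

\section{Welfare of Both Sides}\label{sec:both}
Suppose now that each doctor has a known quality $v_d>0$, and that every hospital ranks doctors of higher quality first. Rankings within a tier of equal quality remain arbitrary. The \emph{product welfare} of a matching is $\sum v_dw_h$ and its \emph{additive welfare} is $\sum(v_d+w_h)$, with both sums over matched pairs.

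Call the market \emph{balanced} if the qualities of the doctors and the values of the hospitals form the same multiset. The model of \cite{BST} is balanced and uses additive welfare. As shown there, the additive price of anarchy is unbounded without balance.

\begin{theorem}\label{thm:both}
Suppose that hospitals rank doctors of higher quality first.
\begin{enumerate}
\item[(a)] For product welfare, the price of anarchy is exactly $1+1/Q(K)$.
\item[(b)] In a balanced market, every equilibrium achieves in expectation at least a $1-1.11/\sqrt K$ fraction of the optimal additive welfare. No fraction larger than $1-1/(1+Q(K))$ can be guaranteed.
\end{enumerate}
\end{theorem}
\begin{proof}
Both lower bounds on the loss come from Lemma~\ref{lem:lower}, with all qualities equal to $1$.

Let $D_t$ be the set of doctors of quality greater than $t$. Their outcomes do not depend on the lists of the other doctors, who can propose later and never displace them. So an equilibrium restricts to an equilibrium of the market that contains only these doctors.

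(a) The product welfare is $\int_0^\infty\sum_{d\in D_t}Y_d\,dt$. Apply Lemma~\ref{lem:upper} to each $D_t$ and integrate.

(b) The optimal additive welfare is $2\,\OPT$. Since $\ln(1+y)\ge y-y^2/2$ for $y\ge0$, we have
\[
1+Q(K)=I_K\ge\int_0^\infty e^{-s^2/(2K)}\,ds=\sqrt{\pi K/2}.
\]
By Lemma~\ref{lem:upper}, the doctors lose at most $\sqrt{2/(\pi K)}\,\OPT$. The hospitals lose $\E\int X_t\,dt$, where $X_t$ is the number of unmatched doctors in $D_t$.

Let $N(d)$ be the number of doctors of quality at least $v_d$, and let $X(d)$ be the number of them who are unmatched. There are $N(d)$ hospitals of value at least $v_d$. At least $X(d)$ of these are vacant in the market restricted to those doctors, and so are available to $d$.

Let $d$ overwrite one random slot with a uniform hospital of value at least $v_d$, and sort his list. If he was matched, he keeps at least $(1-1/K)Y_d$ in expectation. If he was unmatched, he gets at least $v_dX(d)/N(d)$ in expectation. The equilibrium conditions therefore give
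\[
\frac WK\ \ge\ \E\sum_{d\text{ unmatched}}v_d\frac{X(d)}{N(d)}
=\E\int\sum_{\substack{d\in D_t\\ \text{unmatched}}}\frac{X(d)}{N(d)}\,dt
\ \ge\ \E\int\frac{X_t^2}{2|D_t|}\,dt ,
\]
where the integrals run over $t\ge 0$ with $D_t\neq\emptyset$. The last step holds because the $r$th best unmatched doctor in $D_t$ has $X(d)\ge r$ and $N(d)\le|D_t|$.

Since $\int|D_t|\,dt=\OPT\ge W$, the Cauchy-Schwarz inequality gives $\E\int X_t\,dt\le\sqrt{2/K}\,\OPT$. The claim follows from $(\sqrt{2/\pi}+\sqrt2)/2<1.11$.
\end{proof}

\section{Effect of the Hospitals' Rankings}\label{sec:rankings}
We return to the welfare of the doctors. Lemma~\ref{lem:lower} uses correlated signals to reach the exact constant. Reach applications produce a loss of the same order without any signals.

\begin{proposition}\label{prop:shared}
For every $K$ there is a market with two tiers of hospitals and no signals that has a symmetric equilibrium with $W\le(1-\frac1{14\sqrt K})\,\OPT$. In this market the low hospitals share one uniformly random ranking, and the high hospitals have independent uniformly random rankings.
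\end{proposition}

The proof is in Appendix~\ref{app:shared}. We next turn to markets in which all hospitals rank independently.

\paragraph{The large market.}
We use the approximation of \cite{Arnosti,BST}, with any finite number of tiers. Doctor tiers $i=1,\dots,I$ are listed in order of priority, and have masses $n_i>0$ that sum to $1$. Hospital tier $j$ has mass $m_j>0$ and value $w_j>0$. Within tiers, preferences on both sides are independent and uniform.

A list is a sequence of at most $K$ hospital tiers in nonincreasing order of value, with repetitions allowed. Each doctor tier plays a distribution over lists. An application from tier $i$ to tier $j$ succeeds independently with probability $p_{ij}$, and a doctor proposes until his first success. Let $m_jx_{ij}$ be the resulting mass of proposals from tier $i$ to tier $j$. Let $q_{ij}$ be the fraction of tier $j$ left vacant by doctor tiers $1,\dots,i$. The model is defined by the equations
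\begin{equation}\label{eq:large}
q_{0j}=1,\qquad q_{ij}=q_{i-1,j}\,e^{-x_{ij}},\qquad p_{ij}=q_{i-1,j}\,\phi(x_{ij}),\qquad\text{where }\phi(x)=\frac{1-e^{-x}}x
\end{equation}
and $\phi(0)=1$. An equilibrium consists of strategies and a solution of \eqref{eq:large} such that every list used by tier $i$ maximizes expected value given the $p_{ij}$. The optimum is the total value of the best unit mass of hospitals, or of all hospitals if their mass is less than $1$.

\begin{theorem}\label{thm:indep}
In the large market model, the supremum of $\OPT/W$ over all numbers, masses and values of tiers, and over all equilibria, is
\[
1+(1+o(1))\frac{\ln K}K\qquad\text{as }K\to\infty.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:indep}. Suppose that one tier of doctors faces an equal mass of hospitals of value $1$, and leaves a small fraction $\ell$ of them vacant. By \eqref{eq:large}, an application succeeds with probability about $1/\ln(1/\ell)$. One more application is then worth about $\ell/\ln(1/\ell)$. If doctors spend almost all their slots on reaches, each reach must be worth about this much. The welfare is then at least about $K\ell/\ln(1/\ell)$, so the relative loss is at most about $\min\{\ell,\ln(1/\ell)/K\}$. This gives $(\ln K)/K$.

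With many tiers, a low doctor may succeed with probability only $\ell$, and this argument fails. We show that such a doctor has little to reach for. Once higher doctors have started to settle for a hospital, they must have left little surplus in the hospitals above it.
\end{proof}

\paragraph{Remark.}
Consider a balanced large market with $I$ tiers, where tier $i$ has quality $v_i$. If a mass $X_i$ of the first $i$ tiers is unmatched, the market restricted to those doctors loses at least $v_iX_i$. Theorem~\ref{thm:indep} applies to each restricted market, so the hospitals lose at most $\sum_iv_iX_i\le(1+o(1))\,I\,\OPT\,(\ln K)/K$. In particular, in the two-tier model of \cite{BST}, the price of anarchy for additive welfare is $1+O((\ln K)/K)$.

\section{Conclusion}
When doctors agree on the values of hospitals, a list length that does not depend on the market makes every equilibrium nearly efficient for the doctors. To guarantee a $1-\varepsilon$ fraction of the optimum, the length needed is $(1+o(1))\,2/(\pi\varepsilon^2)$ in general. It is $(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ in large markets with independent rankings.

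Three questions remain open. We do not know whether $1+1/Q(K)$ is also exact for additive welfare in balanced markets. Without signals, we know that the worst loss has order $1/\sqrt K$, but not its constant. Finally, Theorem~\ref{thm:indep} is proved in the large market approximation, and it would be interesting to know whether it holds for every Nash equilibrium of a finite market with independent rankings.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{AC} I.~Agarwal and R.~Cole. Stable matching: Choosing which proposals to make. arXiv:2204.04162, 2022.
\bibitem{ACR} S.~Ahmadian, E.~Cohen, and M.~Roghani. Locally sparsified, globally near-optimal: Matching under independent vertex arrivals. arXiv:2609.27161, 2026.
\bibitem{Arnosti} N.~Arnosti. Centralized clearinghouse design: A quantity-quality tradeoff. Working paper, 2016.
\bibitem{BM} D.~Bergemann and S.~Morris. Bayes correlated equilibrium and the comparison of information structures in games. \emph{Theoretical Economics}, 11(2):487--522, 2016.
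\bibitem{BST} H.~Beyhaghi, D.~Saban, and \'E.~Tardos. Effect of selfish choices in deferred acceptance with short lists. arXiv:1701.00849, 2017.
\bibitem{BT} H.~Beyhaghi and \'E.~Tardos. Randomness and fairness in two-sided matching with limited interviews. In \emph{ITCS}, 2021.
\bibitem{CS} H.~Chade and L.~Smith. Simultaneous search. \emph{Econometrica}, 74(5):1293--1307, 2006.
\bibitem{DF} L.~E. Dubins and D.~A. Freedman. Machiavelli and the Gale-Shapley algorithm. \emph{American Mathematical Monthly}, 88(7):485--494, 1981.
\bibitem{FV} Y.~Faenza and A.~Vuorinen. Longer lists yield better matchings. arXiv:2506.06217, 2025.
\bibitem{FGKP} P.~Flajolet, P.~J. Grabner, P.~Kirschenhofer, and H.~Prodinger. On Ramanujan's $Q$-function. \emph{Journal of Computational and Applied Mathematics}, 58(1):103--116, 1995.
\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.
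\bibitem{GMM} H.~Gimbert, C.~Mathieu, and S.~Mauras. Constrained school choice with incomplete information. arXiv:2109.09089, 2021.
\bibitem{IM} N.~Immorlica and M.~Mahdian. Marriage, honesty, and stability. In \emph{SODA}, 2005.
\bibitem{KO} J.~Kleinberg and S.~Oren. Mechanisms for (mis)allocating scientific credit. In \emph{STOC}, 2011.
\bibitem{Roth} A.~E. Roth. The economics of matching: Stability and incentives. \emph{Mathematics of Operations Research}, 7(4):617--628, 1982.
\bibitem{Roughgarden} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62(5), 2015.
\bibitem{ST} V.~Syrgkanis and \'E.~Tardos. Composable and efficient mechanisms. In \emph{STOC}, 2013.
\bibitem{Vetta} A.~Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In \emph{FOCS}, 2002.
\end{thebibliography}

\appendix
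\section{Proof of Proposition~\ref{prop:shared}}\label{app:shared}
Take $n\ge3K$ doctors, $n$ low hospitals of value $1$, and $K$ high hospitals of value $w=1+4n/K$, with rankings as in the statement. Then $\OPT=5n$.

Restrict each doctor to choosing an ordered set $S$ of high hospitals and a number $k\le K-|S|$. He lists $S$, followed by a uniformly random ordered $k$-tuple of low hospitals. This finite symmetric game has a symmetric mixed equilibrium. It is also an equilibrium of the full game, because the low hospitals are interchangeable and sorting a list by value never hurts.

We claim that every choice $(S,k)$ in the support has $k\le\sqrt K$. Suppose that $k\ge1$, so that some high hospital $h$ is not in $S$. Let doctor $d$ delete a random one of his low hospitals and then add $h$.

The deletion costs at most $1/k$ times the probability that at most one of his $k$ low hospitals is available. If $d$ has rank $r$ in the shared ranking, at least $n-r+1$ low hospitals are available to him. Indeed, run the algorithm without him. He can then take any low hospital not held by a doctor of better rank, and the resulting rejections involve only low hospitals and doctors of worse rank. So the number of available low hospitals stochastically dominates a uniform element of $\{0,\dots,n\}$. For a set with that uniform size, the number of hits by a random $k$-tuple is uniform on $\{0,\dots,k\}$. Hence the deletion costs at most $2/(k(k+1))$.

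The equilibrium utility of $d$ is at most $\OPT/n=5\le w/2$. So with probability at least $1/2$, no hospital in $S$ is available to him. This event depends on the ranking of $h$ only through its order on the other doctors. It is therefore independent of the event that $h$ ranks $d$ first. So adding $h$ gains at least $(w-1)/(2n)=2/K$. Equilibrium requires $k(k+1)\le K$, which proves the claim.

To compute the outcome, first assign the high hospitals. Then process all doctors in the shared order, skipping those already matched, and reveal each doctor's low hospitals at his turn. When $V$ low hospitals are vacant, the next doctor fills one with probability at most $\sqrt K\,V/n$. Before the last $m=\lfloor n/\sqrt K\rfloor$ turns we have $V\ge m$. So the expected final number of vacancies is at least $m(1-\sqrt K/n)^m$, and
\[
W\le5n+K-m(1-\sqrt K/n)^m=5n\Big(1-\frac{1-o(1)}{5e\sqrt K}\Big)\qquad\text{as }n\to\infty.
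\]
Since $5e<14$, the proposition follows. \qed

\section{Proof of Theorem~\ref{thm:indep}}\label{app:indep}
Fix $\delta\in(0,1/4)$ and write $\varepsilon=(\ln K)/K$. Throughout, $K$ is large in terms of $\delta$ only.

\subsection{The value of a slot}
Fix an equilibrium. By \eqref{eq:large}, the mass of tier $i$ doctors matched to tier $j$ is $m_jx_{ij}p_{ij}=m_j(q_{i-1,j}-q_{ij})$. Since $e^x\ge1+x$, we also have
\begin{equation}\label{eq:p}
p_{ij}\ge q_{ij}\ge q_{Ij},\qquad p_{ij}\ge\frac{q_{i-1,j}}{1+x_{ij}}.
\end{equation}
Let $Y_i$ be the value received by a random doctor of tier $i$. Define
\[
U_i=\E Y_i,\qquad z_i(t)=\Pr[Y_i\le t],\qquad G_i(w)=\int_0^wz_i(t)\,dt=\E(w-Y_i)^+,\qquad \lambda_i=\max_jp_{ij}G_i(w_j).
\]
Then $W=\sum_in_iU_i$, and $\lambda_i$ measures what an additional slot would be worth.

Let $\eta(z)=z\ln(1/z)$, with $\eta(0)=0$. This function is concave on $[0,1]$ and increasing on $[0,1/e]$. It satisfies
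\begin{equation}\label{eq:eta}
\eta(z)\le1-z,\qquad \eta(z)\le z\ln K+1/K .
\end{equation}

\begin{lemma}\label{lem:slot}
For every tier $i$,
\[
\lambda_i\le\frac{U_i}K\qquad\text{and}\qquad\lambda_i\le\frac{1+\delta}K\int_0^\infty\eta(z_i(t))\,dt+\frac{U_i}{K^2}.
\]
\end{lemma}
\begin{proof}
Take a list used by tier $i$. Let its entries have values $u_1\ge\dots\ge u_K$ and success probabilities $\rho_1,\dots,\rho_K$, with zeros for blanks. Put $z(t)=\prod_{k:u_k>t}(1-\rho_k)$, so that $U_i=\int(1-z(t))\,dt$. Deleting entry $k$ costs
\[
c_k=\int_0^{u_k}\rho_k\prod_{l\ne k:\,u_l>t}(1-\rho_l)\,dt .
\]
Inserting tier $j$ afterwards gains at least $p_{ij}\int_0^{w_j}z(t)\,dt$. Since the list is optimal, this quantity is at most $\min_kc_k$.

The sum $\sum_kc_k$ is the integral over $t$ of the probability of exactly one success of value greater than $t$. It is therefore at most $U_i$, and so $\min_kc_k\le U_i/K$.

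For the second bound let $\theta=K^{-1/3}$, and call entry $k$ \emph{large} if $\rho_k>\theta$. If more than $\theta K$ entries are large, the last large one has
\[
c_k\le\rho_ku_k(1-\theta)^{\theta K-1}\le U_i/K^2 .
\]
Otherwise at least $(1-\theta)K$ entries are not large, and each of them has $c_k\le(1-\theta)^{-1}\int_0^{u_k}\rho_kz(t)\,dt$. Since $z(t)\sum_{k:u_k>t}\rho_k\le\eta(z(t))$, averaging over these entries gives
\[
\min_kc_k\le\frac1{(1-\theta)^2K}\int_0^\infty\eta(z(t))\,dt\le\frac{1+\delta}K\int_0^\infty\eta(z(t))\,dt .
\]
Both claims follow by averaging over the lists of tier $i$, using the concavity of $\eta$.
\end{proof}

\subsection{The upper bound}
Let $T$ be the best unit mass of hospitals, or all hospitals if their mass is less than $1$. For the analysis we may split a tier into two parts with the same $w_j$, $x_{ij}$, $q_{ij}$ and $p_{ij}$. So we treat $T$ as a set of tiers.

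Let $M_t\le 1$ be the mass of hospitals in $T$ of value greater than $t$, and let $V_t$ be the mass of these that end up vacant. Let $Z_t=\sum_in_iz_i(t)$. Then $\OPT=\int M_t\,dt$ and $W=\int(1-Z_t)\,dt$. The difference $M_t-(1-Z_t)$ is at most $V_t$, and also at most $Z_t$. Set
\[
\tau=\min\{t\ge0:V_t\le(1+5\delta)\varepsilon\}.
\]
Using the first bound above $\tau$ and the second below it, we get
\begin{equation}\label{eq:split}
\OPT-W\le\int_\tau^\infty V_t\,dt+\sum_in_iG_i(\tau).
\end{equation}
Let $t_0=\inf\{t\ge0:Z_t>\delta\}$. Write $W=W_0+W_1$, where $W_0=\int_0^{t_0}(1-Z_t)\,dt\ge(1-\delta)t_0$.

\paragraph{Vacancies above $\tau$.}
By \eqref{eq:p} and Lemma~\ref{lem:slot},
\[
\int_0^\infty Z_tV_t\,dt=\sum_{j\in T}m_j\sum_in_i\,q_{Ij}G_i(w_j)\le\sum_in_i\lambda_i\le\frac WK .
\]
Hence $\int_{t_0}^\infty V_t\,dt\le W/(\delta K)$. With the definition of $\tau$, this gives
\begin{equation}\label{eq:vac}
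\int_\tau^\infty V_t\,dt\le\frac{1+5\delta}{1-\delta}\,\varepsilon W_0+\frac W{\delta K}.
\end{equation}

If $\tau=0$, the second term of \eqref{eq:split} vanishes. So assume that $\tau>0$, and set
\[
\sigma=\min\{t\ge0:V_t\le(1+3\delta)\varepsilon\}\ \ge\ \tau .
\]
The vacant mass in $T$ of value at least $\sigma$ exceeds $(1+3\delta)\varepsilon$. So some tier in $T$ has $w_j\ge\sigma$ and $q_{Ij}\ge(1+3\delta)\varepsilon$. In particular, all hospitals of value greater than $\sigma$ belong to $T$.

The vacant mass in $T$ with value in $[\tau,\sigma]$ is at least $2\delta\varepsilon$. Let $S$ consist of the tiers of $T$ with $w_j\in[\tau,\sigma]$ and $q_{Ij}\ge1/K$, and let $s\le1$ be their total mass. The vacant mass in $S$ is at least $2\delta\varepsilon-1/K\ge\delta\varepsilon$. So some $j\in S$ has $q_{Ij}\ge\delta\varepsilon/s$. By \eqref{eq:p}, these two tiers show that for every $i$,
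\begin{equation}\label{eq:G}
G_i(\sigma)\le\frac{\lambda_i}{(1+3\delta)\varepsilon},\qquad G_i(\tau)\le\frac{s\lambda_i}{\delta\varepsilon}.
\end{equation}

Call doctor tier $i$ \emph{early} if $\sum_{j\in S}m_jq_{i-1,j}\ge(1-\delta)s$, and \emph{late} otherwise. All early tiers precede all late ones.

\paragraph{Early tiers.}
If $i$ is early, some $j\in S$ has $q_{i-1,j}\ge1-\delta$. Also $x_{ij}\le\ln K$, because $q_{Ij}\ge1/K$. By \eqref{eq:p}, it follows that $G_i(\tau)\le\lambda_i(1+\ln K)/(1-\delta)$. By concavity and \eqref{eq:eta},
\[
\sum_in_i\int_0^\infty\eta(z_i(t))\,dt\le\int_0^\infty\eta(Z_t)\,dt\le\eta(\delta)t_0+W_1 .
\]
The second bound of Lemma~\ref{lem:slot} now gives
\begin{equation}\label{eq:early}
\sum_{i\text{ early}}n_iG_i(\tau)\le\frac{1+\ln K}{1-\delta}\left(\frac{1+\delta}K\Big(\frac{\eta(\delta)}{1-\delta}W_0+W_1\Big)+\frac W{K^2}\right).
\end{equation}

\paragraph{Late tiers.}
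Let $H_i=\E(Y_i-\sigma)^+$. By \eqref{eq:G} and the first bound of Lemma~\ref{lem:slot}, we have $\sigma\le U_i+G_i(\sigma)\le2U_i$. Apply the second inequality of \eqref{eq:eta} below $\sigma$ and the first above it. Then use \eqref{eq:G} to get
\[
\int_0^\infty\eta(z_i(t))\,dt\le G_i(\sigma)\ln K+\frac\sigma K+H_i\le\frac{K\lambda_i}{1+3\delta}+\frac{2U_i}K+H_i .
\]
Substituting this into Lemma~\ref{lem:slot} and solving for $\lambda_i$ yields
\begin{equation}\label{eq:lambda}
\lambda_i\le\frac2{\delta K}\Big(H_i+\frac{3U_i}K\Big).
\end{equation}

Suppose that there is a late tier, and let $i^*$ be the last early tier. The early doctors fill a mass of at least $\delta s$ in $S$, where all values are at most $\sigma$. So for each $j$ with $w_j>\sigma$,
\[
\delta s\,(w_j-\sigma)\,q_{i^*j}\le\sum_{i\le i^*}n_i\,p_{ij}G_i(w_j)\le\frac WK .
\]
These hospitals have total mass at most $1$, and late doctors can take only what the early ones leave. Therefore
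\[
\sum_{i\text{ late}}n_iH_i\le\sum_{j:\,w_j>\sigma}m_jq_{i^*j}(w_j-\sigma)\le\frac W{\delta sK}.
\]
Together with \eqref{eq:G} and \eqref{eq:lambda}, this gives
\begin{equation}\label{eq:late}
\sum_{i\text{ late}}n_iG_i(\tau)\le\frac{2s}{\delta^2\ln K}\Big(\frac W{\delta sK}+\frac{3W}K\Big)\le\frac{8W}{\delta^3K\ln K}.
\end{equation}

Inserting \eqref{eq:vac}, \eqref{eq:early} and \eqref{eq:late} into \eqref{eq:split}, we obtain
\[
\OPT-W\le\big(1+O(\delta\ln(1/\delta))\big)\,\varepsilon\,(W_0+W_1)+O\Big(\frac W{\delta^3K}\Big),
\]
with absolute implied constants. Letting $K\to\infty$ and then $\delta\to0$ proves the upper bound.

\subsection{The lower bound}
We use one tier of doctors and two tiers of hospitals. Let $k=\lfloor(1-\delta)^2\ln^2K\rfloor$. The function $x\mapsto-x/\ln(1-\phi(x))$ is continuous on $(0,\infty)$, tends to $0$ as $x\to0$, and is asymptotic to $x^2$ as $x\to\infty$. So there is an $x=(1-\delta+o(1))\ln K$ with $(1-\phi(x))^k=e^{-x}$.

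Put $p'=\phi(x)$ and $\ell=e^{-x}$, and choose $\lambda$ with
\[
p'(1-p')^k<\lambda<p'(1-p')^{k-1}.
\]
As $K\to\infty$, we have $\lambda=(1+o(1))\ell/x$ and $K\lambda\to\infty$.

For a small $p>0$, let $A=(1-p)^{K-k}$ and define $y$ by $\phi(y)=p$. The high hospitals have value $\lambda/p$ and mass $(1-A)/(py)$. The low hospitals have value $1$ and mass $A$. Every doctor lists $K-k$ high hospitals and then $k$ low ones.

With success probabilities $p$ and $p'$, the masses of proposals to the two tiers are $(1-A)/p$ and $A(1-\ell)/p'=Ax$. These are $y$ and $x$ proposals per hospital, so \eqref{eq:large} holds.

As $p\to0$, the value of a list with $K-r$ high and $r$ low hospitals tends to $(K-r)\lambda+1-(1-p')^r$. By the choice of $\lambda$, this has its unique maximum at $r=k$. Shorter lists are no better than full ones. So the profile is an equilibrium for all small $p$.

Its welfare is at most $K\lambda+1$. A mass $A\ell$ of doctors is unmatched, and the same mass of low hospitals is vacant, so $\OPT-W\ge A\ell$. Letting $p\to0$, we find that the supremum of $\OPT/W-1$ is at least
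\[
\frac\ell{K\lambda+1}=(1+o(1))\frac xK=(1-\delta+o(1))\frac{\ln K}K .
\]
Since $\delta$ is arbitrary, this completes the proof. \qed

\end{document}
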